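# Convergence Without Surrogate Decay: A Short Proof for Adaptive Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized Bregman iterations train sparse networks by soft-thresholding accumulated gradients, and varying the threshold during training controls the sparsity. Anonymous (2026) proved that the iterates converge to a stationary point of the loss if a surrogate functional satisfies a Kurdyka–Łojasiewicz (KŁ) inequality of power type and the threshold approaches its limit at a rate $t^q$ with $q<-3/2$. Their proof passes through nine lemmas. We give a self-contained proof consisting of two short lemmas and one integration. Instead of showing that the surrogate decays and correcting it for errors, we integrate the KŁ inequality along the tails of a series of squared step lengths. With no additional work, the proof covers every $q<-1$ and arbitrary desingularizing functions.

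## 1 Introduction

### 1.1 Background

Mirror descent with the elastic net functional, also called the linearized Bregman iteration (LinBreg), was developed for compressed sensing (Yin et al., 2008) and later applied to sparse neural networks (Bungert et al., 2022). The sparsity it produces depends on a threshold $\lambda$ in a way that is hard to predict. Aloradi et al. (2026) and Anonymous (2026) therefore adjust $\lambda$ during training.

The main theorem of Anonymous (2026), their Proposition 1, states that the adaptive iteration still converges to a stationary point of a nonconvex loss, provided the thresholds settle quickly enough. Theirs is the only proof of this theorem that we know of. The purpose of this paper is to give a simpler one.

### 1.2 Convergence proofs for perturbed descent methods

The standard KŁ argument (Attouch et al., 2013; Bolte et al., 2014) needs a functional that decreases along the iterates. For LinBreg, Benning et al. (2021) constructed such a surrogate from the weights and their subgradients. A varying threshold perturbs its decay, and the literature offers two common remedies.

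The first is to add all future errors to the functional and separate them again inside the KŁ inequality. Li et al. (2023) do this under a quasi-additivity condition on the desingularizing function, and Josz et al. (2024) show that a sufficient substitute is available for definable functions. Anonymous (2026) also take this route, which is why they restrict themselves to power functions.

The second is to store the future errors in an extra variable and apply the KŁ inequality to a lifted functional. In this way, Sun et al. (2017) handle errors of order $t^q$ with $q<-1$ for semi-algebraic functions. Xu et al. (2026) show that the lift preserves the KŁ property in general, and they prove a convergence theorem for weakly convex KŁ functions with polynomially decaying errors.

Our proof is closer to a device from parabolic equations. Feireisl & Simondon (2000) deduce that a function $Z\ge 0$ is integrable from a bound $\int_t^\infty Z^2\le C Z(t)^\gamma$ with $\gamma>1$. We use a discrete form of this idea that is not restricted to powers. The final summation is the integral comparison behind Dini's theorem on the remainders of a series (see Knopp, 1951).

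### 1.3 Contributions

(I) We prove the theorem of Anonymous (2026) without a decay estimate for the surrogate and without a corrected or lifted functional. We invoke none of their lemmas and no abstract convergence theorem.

(II) The same proof weakens $q<-3/2$ to $q<-1$ and removes the restriction to power functions. Both improvements are to be expected from Sun et al. (2017) and Xu et al. (2026), and we regard them as by-products.

## 2 Adaptive Mirror Descent

### 2.1 Linearized Bregman iterations with a varying threshold

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be a loss, $\tau>0$ a step size, and $\lambda^{(t)}>0$ a sequence of thresholds. Starting from any $p^{(0)},\theta^{(0)}\in\mathbb R^d$, the iteration is

$$
p^{(t+1)}=p^{(t)}-\tau\nabla\mathcal L(\theta^{(t)}),\qquad
\theta^{(t+1)}=\operatorname{prox}_{\lambda^{(t+1)}|\cdot|_1}(p^{(t+1)}),
\tag{1}
$$

where $\operatorname{prox}_{\lambda|\cdot|_1}(p)_i=\operatorname{sign}(p_i)\max\{|p_i|-\lambda,0\}$. For $t\ge1$ we can therefore write

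$$
p^{(t)}=\theta^{(t)}+\lambda^{(t)}g^{(t)},\qquad
|g^{(t)}|_\infty\le1,\qquad
\langle\theta^{(t)},g^{(t)}\rangle=|\theta^{(t)}|_1.
\tag{2}
$$

The last two conditions say that $g^{(t)}\in\partial|\cdot|_1(\theta^{(t)})$.

### 2.2 Convergence analysis

We state the results here and prove them in Appendix A.

**Assumption 1.** *The loss $\mathcal L$ is nonnegative, its sublevel sets are bounded, and its gradient is $L$-Lipschitz. Moreover, $\tau<2/L$, and there are $\lambda^{(\infty)}\ge0$, $C_\lambda>0$ and $q<-1$ such that*

$$
|\lambda^{(t)}-\lambda^{(\infty)}|\le C_\lambda t^q\qquad\text{for all }t\ge1.
$$

We measure the step and the threshold error by a single positive number $u_t$. For $t\ge 1$, set

$$
\Delta_t:=\theta^{(t+1)}-\theta^{(t)},\qquad
u_t:=\sqrt{|\Delta_t|_2^2+t^{2q}},\qquad
\gamma:=2+\frac1q\in(1,2).
$$

Our goal is to show that $\sum_t u_t<\infty$. The first lemma bounds the tails of $\sum_t u_t^2$.

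**Lemma 1.** *Under Assumption 1, the sequence $\theta^{(t)}$ is bounded, $\mathcal L(\theta^{(t)})$ has a finite limit $\ell$, and there is $K>0$ such that*

$$
\sum_{k\ge t}u_k^2\le K\max\big\{\mathcal L(\theta^{(t+1)})-\ell,\ u_t^\gamma\big\}\qquad\text{for all }t\ge1.
$$

*In particular, $u_t\to0$.*

The KŁ hypothesis concerns the surrogate of Benning et al. (2021). With $\mu:=\lambda^{(\infty)}/\tau\ge 0$, it is

$$
\mathcal F(\theta,g):=
\underbrace{\mathcal L(\theta)-\mu\langle\theta,g\rangle}_{\text{smooth}}
+\underbrace{\mu|\theta|_1+\chi_{\le1}(g)}_{\text{convex}},
\tag{3}
$$

where $\chi_{\le1}$ is $0$ on $[-1,1]^d$ and $+\infty$ elsewhere. We write $\partial\mathcal F$ for the limiting subdifferential. The only fact we need about it is that the gradient of the smooth part plus any subgradient of the convex part belongs to $\partial\mathcal F$ (Rockafellar & Wets, 1998, Exercise 8.8 and Proposition 8.12).

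**Assumption 2.** *For every $\bar\xi\in\operatorname{dom}\mathcal F$ there are an open neighborhood $U$, a number $\eta>0$, and a non-increasing integrable function $h:(0,\eta)\to(0,\infty)$ such that*

$$
h\big(\mathcal F(\xi)-\mathcal F(\bar\xi)\big)\,\operatorname{dist}(0,\partial\mathcal F(\xi))\ge1
\tag{KL}
$$

*for all $\xi\in U$ with $0<\mathcal F(\xi)-\mathcal F(\bar\xi)<\eta$.*

The usual KŁ property with a concave desingularizing function $\varphi$ gives this with $h=\varphi'$. Assumption 2 of Anonymous (2026) is the special case $h(y)=cy^{-\alpha}$, where $c>0$ and $\alpha\in[0,1)$ may depend on $\bar\xi$.

The second lemma says that $u_t$ cannot be too small while the loss remains above its limit. It is the only place where $\mathcal F$ is used.

**Lemma 2.** *Under Assumptions 1 and 2, there are $\eta>0$ and an integrable function $H:(0,\eta)\to(0,\infty)$ such that, for all sufficiently large $t$,*

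$$
\frac1{u_t}\le H(y)\qquad\text{for every }y\in(0,\eta)\text{ with }y\le\mathcal L(\theta^{(t+1)})-\ell.
$$

One integration combines the two lemmas into the theorem.

**Proposition 1.** *Under Assumptions 1 and 2, we have $\sum_t|\theta^{(t+1)}-\theta^{(t)}|_2<\infty$, and $\theta^{(t)}$ converges to a point $\theta^{(\infty)}$ with $\nabla\mathcal L(\theta^{(\infty)})=0$.*

This contains Proposition 1 of Anonymous (2026), including the full range $\tau<2/L$ and the case $\lambda^{(\infty)}=0$.

## 3 Comparison with the Original Proof

Three observations account for the simplification.

**The surrogate need not decay.** The KŁ inequality bounds the gap $\mathcal F-\ell$ from above. Since $\mathcal F\ge\mathcal L$, it also bounds the loss gap, so one decay estimate for the loss is enough.

**The errors need no series of their own.** The sum of all future squared errors is of order $t^{2q+1}=(t^q)^\gamma\le u_t^\gamma$. It contributes only the term $y^{-1/\gamma}$ to the final integral, and this term is integrable at zero because $q<-1$.

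**Tails decrease automatically.** The tails of $\sum_t u_t^2$ are positive and drop by exactly $u_t^2$ at step $t$. Lemma 2 involves the same $u_t$. Thus we need no recursion between consecutive step lengths and no separate treatment of stalled iterates.

Table 1 lists the resulting changes. We retain the surrogate, the inequality $\mathcal F\ge\mathcal L$, and the choice of subgradient from Benning et al. (2021). The idea that bounded dual variables force stationarity is also theirs, and it appears again in Anonymous (2026). The loss estimate is standard, and the finite cover in Lemma 2 is the argument of Bolte et al. (2014, Lemma 6).

*Table 1: Steps of the two proofs.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Loss decay and boundedness | Lemmas 1 and 4 | Lemma 1 |
| Surrogate decay | Lemma 6 | Not needed |
| Cluster points, subgradient bound, uniform KŁ inequality | Lemmas 7–10, the last by reference | Lemma 2, proved in full |
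| Finite length | Lemma 11: corrected functional, sub-additivity, recursion, error series | One integration |
| Stationarity | Lemma 5: cases for each coordinate | One average |

## 4 Conclusions

Convergence of LinBreg with a varying threshold follows from a tail bound for the squared steps and one application of the KŁ inequality. Like the original theorem, our result concerns exact gradients and assumes a convergence rate for the thresholds. We do not show that the TopK and SGap rules of Anonymous (2026) achieve this rate, and we do not claim that $q<-1$ is necessary.

## AI Use Statement

The proof and the text were produced by an AI system. The proof has not been checked with a proof assistant.

## References

Ahmad Aloradi, Tim Roith, Emanuël A. P. Habets, and Daniel Tenbrinck. Adaptive regularization for sparsity control in Bregman-based optimizers. arXiv:2605.07892, 2026.

Anonymous. Sparsity without sweeps: Adaptive regularization for mirror descent. Submitted to ICLR 2027, 2026.

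Hedy Attouch, Jérôme Bolte, and Benar Fux Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137(1):91–129, 2013.

Martin Benning, Marta M. Betcke, Matthias J. Ehrhardt, and Carola-Bibiane Schönlieb. Choose your path wisely: Gradient descent in a Bregman distance framework. *SIAM Journal on Imaging Sciences*, 14(2):814–843, 2021.

Jérôme Bolte, Shoham Sabach, and Marc Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146(1):459–494, 2014.

Leon Bungert, Tim Roith, Daniel Tenbrinck, and Martin Burger. A Bregman learning framework for sparse neural networks. *JMLR*, 23(192):1–43, 2022.

Eduard Feireisl and Frédérique Simondon. Convergence for semilinear degenerate parabolic equations in several space dimensions. *Journal of Dynamics and Differential Equations*, 12(3):647–673, 2000.

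Cédric Josz, Lexiao Lai, and Xiaopeng Li. Proximal random reshuffling under local Lipschitz continuity. arXiv:2408.07182, 2024.

Konrad Knopp. *Theory and Application of Infinite Series*. Blackie & Son, second English edition, 1951.

Xiao Li, Andre Milzarek, and Junwen Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM Journal on Optimization*, 33(2):1092–1120, 2023.

R. Tyrrell Rockafellar and Roger J.-B. Wets. *Variational Analysis*. Springer, 1998.

Tao Sun, Hao Jiang, Lizhi Cheng, and Wei Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072, 2017.

Jiefeng Xu, Guoyin Li, and Ting Kei Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

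Wotao Yin, Stanley Osher, Donald Goldfarb, and Jerome Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM Journal on Imaging Sciences*, 1(1):143–168, 2008.

# Appendix

## A Theory and Proofs

### A.1 Loss decay and the tail bound

*Proof of Lemma 1.* Substituting (2) into the update of $p^{(t)}$ gives, for $t\ge1$,

$$
\nabla\mathcal L(\theta^{(t)})+\mu\,(g^{(t+1)}-g^{(t)})=-\frac{\Delta_t}{\tau}+e_t,\qquad |e_t|_2\le Ct^q,
\tag{4}
$$

where $\tau e_t=(\lambda^{(t)}-\lambda^{(\infty)})g^{(t)}-(\lambda^{(t+1)}-\lambda^{(\infty)})g^{(t+1)}$ and $C=2\sqrt d\,C_\lambda/\tau$.

Set $a:=\frac12\left(\frac1\tau-\frac L2\right)>0$ and $b:=a+C^2/(4a)$. Monotonicity of $\partial|\cdot|_1$ gives $\langle g^{(t+1)}-g^{(t)},\Delta_t\rangle\ge0$. Using $L$-smoothness, then (4), then Young's inequality, we obtain

$$
\begin{aligned}
\mathcal L(\theta^{(t+1)})-\mathcal L(\theta^{(t)})
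&\le\langle\nabla\mathcal L(\theta^{(t)}),\Delta_t\rangle+\tfrac L2|\Delta_t|_2^2\\
&\le-2a|\Delta_t|_2^2+Ct^q|\Delta_t|_2\\
&\le-au_t^2+bt^{2q}.
\end{aligned}
\tag{5}
$$

Since $\sum_t t^{2q}<\infty$, the iterates stay in a sublevel set of $\mathcal L$. Hence they are bounded, and $\ell:=\limsup_t\mathcal L(\theta^{(t)})$ is finite. Summing (5) over the indices $t+1,\dots,N$ and taking the upper limit as $N\to\infty$ yields

$$
a\sum_{k>t}u_k^2\le\mathcal L(\theta^{(t+1)})-\ell+bt^{2q+1},
\tag{6}
$$

because $\sum_{k>t}k^{2q}\le\int_t^\infty x^{2q}\,\mathrm dx\le t^{2q+1}$. The left side of (6) is nonnegative, so $\liminf_t\mathcal L(\theta^{(t)})\ge\ell$ and the loss converges to $\ell$. It is also finite, so $u_t\to0$.

Finally, add $au_t^2$ to both sides of (6). We have $t^{2q+1}=(t^q)^\gamma\le u_t^\gamma$ and $u_t^2\le Bu_t^\gamma$, where $B:=\sup_k u_k^{2-\gamma}<\infty$. The claim follows with $K=(1+b+aB)/a$. □

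### A.2 Convergence of the iterates

*Proof of Lemma 2.* Let $\xi_t:=(\theta^{(t+1)},g^{(t)})$. By (2) and Lemma 1, this sequence is bounded and

$$
0\le|\theta^{(t+1)}|_1-\langle\theta^{(t+1)},g^{(t)}\rangle
=|\theta^{(t+1)}|_1-|\theta^{(t)}|_1-\langle\Delta_t,g^{(t)}\rangle
\le2|\Delta_t|_1\to0.
$$

Thus $\mathcal F(\xi_t)\ge\mathcal L(\theta^{(t+1)})$ and $\mathcal F(\xi_t)\to\ell$.

The convex part of (3) has the subgradient $(\mu g^{(t+1)},\mu\theta^{(t)})$ at $\xi_t$, since $g^{(t+1)}\in\partial|\cdot|_1(\theta^{(t+1)})$ and $g^{(t)}$ maximizes $\langle\theta^{(t)},\cdot\rangle$ on $[-1,1]^d$. Adding the gradient of the smooth part gives

$$
\big(\nabla\mathcal L(\theta^{(t+1)})+\mu(g^{(t+1)}-g^{(t)}),\ -\mu\Delta_t\big)\in\partial\mathcal F(\xi_t).
$$

By (4) and the Lipschitz continuity of $\nabla\mathcal L$, this vector has norm at most $Mu_t$, where $M:=L+1/\tau+C+\mu$.

The cluster points of $(\xi_t)$ form a compact set. On this set $\mathcal F=\ell$, because $\mathcal F$ is continuous on its closed domain. Apply Assumption 2 at each cluster point and choose a finite subcover $U_1,\dots,U_m$, with associated $h_j$ and $\eta_j$. Put $\eta:=\min_j\eta_j$. For all large $t$, we have $\mathcal F(\xi_t)-\ell<\eta$, and $\xi_t$ lies in some $U_j$, since otherwise there would be a cluster point outside the cover.

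For such $t$, let $0<y\le\mathcal L(\theta^{(t+1)})-\ell$. Then $y\le\mathcal F(\xi_t)-\ell<\eta$, so (KL) and the monotonicity of $h_j$ give

$$
1\le h_j\big(\mathcal F(\xi_t)-\ell\big)\,Mu_t\le h_j(y)\,Mu_t.
$$

The function $H:=M(h_1+\dots+h_m)$ has the required property. □

*Proof of Proposition 1.* The tails $E_t:=K^{-1}\sum_{k\ge t}u_k^2$ are positive and decrease to zero. Choose $T$ so that $E_T<\eta$ and Lemma 2 applies for all $t\ge T$.

Let $t\ge T$ and $y\in[E_{t+1},E_t]$. By Lemma 1, either $y\le\mathcal L(\theta^{(t+1)})-\ell$, in which case Lemma 2 applies, or $y\le u_t^\gamma$. In both cases,

$$
\frac1{u_t}\le H(y)+y^{-1/\gamma}.
$$

Integrate over $[E_{t+1},E_t]$, an interval of length $u_t^2/K$, and sum over $t\ge T$. Since $\gamma>1$,

$$
\frac1K\sum_{t\ge T}u_t\le\int_0^{E_T}\big(H(y)+y^{-1/\gamma}\big)\,\mathrm dy<\infty.
$$

As $|\Delta_t|_2\le u_t$, the iterates have finite length and converge to some $\theta^{(\infty)}$.

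By (2), the sequence $p^{(t)}$ is bounded. The gradients $\nabla\mathcal L(\theta^{(t)})$ converge to $\nabla\mathcal L(\theta^{(\infty)})$, and so do their averages. Hence (1) gives

$$
\nabla\mathcal L(\theta^{(\infty)})
=\lim_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\nabla\mathcal L(\theta^{(k)})
=\lim_{t\to\infty}\frac{p^{(0)}-p^{(t)}}{\tau t}=0.\qquad\square
$$
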